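# False discovery rate control with an unknown multivariate null: does the dimension help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roquain and Verzelen asked when the Benjamini–Hochberg (BH) procedure that knows the null distribution can be mimicked by a procedure that does not. For $n$ real observations, a Gaussian null with unknown mean and $k$ arbitrary alternatives, their boundary is $k\asymp n/\sqrt{\log n}$, and plugging in an estimate of the mean attains it. We consider observations in $\mathbb R^d$, $d\le n$, with null $\mathcal N(\theta,I_d)$, and show that the problem gets easier as $d$ grows: the oracle can be mimicked if and only if $k\ll n\min\{1,\sqrt{d/\log n}\}$. When $d\gg\log n$, a single procedure asymptotically controls the false discovery rate at level $\alpha$ for every proportion $\varepsilon$ of alternatives bounded away from $1/2$. It also makes all the discoveries of the oracle run at level $\alpha(1-\varepsilon)^{\sqrt2}(1-o(1))$, and the exponent $\sqrt2$ is optimal. Plug-in procedures do not share this gain. For $d\le n^{1-c}$ and $k\gg n/\sqrt{\log n}$, any of them that retains the true discoveries of the oracle has worst-case false discovery rate at least $1/2-o(1)$.

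## 1. Introduction

### 1.1 Background

The BH procedure (Benjamini and Hochberg, 1995) controls the false discovery rate (FDR) when the null distribution is known. Following Efron (2004), the null is often fitted on the data under test and then treated as exact.

Roquain and Verzelen (2022), hereafter RV, determined when this is justified. They call a procedure *AMO* (asymptotically mimicking the oracle) if it controls the FDR and matches the power of BH run with the true null, uniformly over all configurations with at most $k$ alternatives. For a univariate Gaussian null with known variance, they reach three conclusions.

1. The boundary for the existence of an AMO procedure is $k\asymp n/\sqrt{\log n}$.
2. A plug-in procedure attains it.
3. A procedure that controls the FDR for a constant proportion of alternatives loses power even when the alternatives are very sparse.

In outlier detection each item is usually a vector, and BH is applied to chi-square $p$-values computed from distances to a robust center (Cerioli and Farcomeni, 2011). With a proportion $\varepsilon$ of outliers, the center cannot be located to better than order $\varepsilon$, in any dimension. An error of that size on a distance multiplies a $p$-value near $1/n$ by $\exp(\pm c\,\varepsilon\sqrt{\log n})$, again in any dimension. One would therefore expect the three conclusions to persist.

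### 1.2 Aim

We keep the criteria of RV and take the null $\mathcal N(\theta,I_d)$, with $\theta$ unknown.

> *How does the cost of not knowing the null depend on the dimension, and is estimating the null still the right way to mimic the oracle?*

### 1.3 Contribution

All three conclusions change.

First, the boundary improves by a factor $\sqrt d$ until $d$ reaches $\log n$. From then on, $k=o(n)$ is necessary and sufficient (Theorem 2.1).

Second, for $d\gg\log n$, FDR control in the dense regime is compatible with oracle power in the sparse regime. An unknown proportion $\varepsilon$ of alternatives costs only a factor $(1-\varepsilon)^{\sqrt2}$ in the level of the oracle (Theorem 2.2). This factor is about $0.86$ for $\varepsilon=0.1$ and never falls below $0.37$.

Third, procedures that threshold the distance to an estimated center cannot recover the discoveries of the oracle beyond the univariate boundary (Theorem 2.3).

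The idea is to test each observation against the plausible center that is *farthest* from it, up to a penalty. This protects the discoveries of the oracle, even for alternatives placed in the worst direction. A null observation, however, points in a random direction. The effect on the FDR is thus governed by the mean width of the set of plausible centers, which is much smaller than its diameter.

### 1.4 Related work

The closest work is RV. We borrow its criteria, its two-point mixture (for Theorem 2.3), and the idea of a confidence region for the null.

One-sided bounds on a contaminated mean based on tail quantiles appear in Carpentier et al. (2021) and Luo and Gao (2024). Diakonikolas et al. (2026) apply them to projections. The last two papers also show that a clean sample is compatible with a shift of order $1/\sqrt{\log n}$, a fact that we use with its sharp constant. They optimize the diameter of a confidence set. For constant $\varepsilon$ this diameter is of constant order, whereas using it through the triangle inequality would require it to be $O(1/\sqrt{\log n})$.

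Chen et al. (2025) show, by counting mass, that the set of means compatible with a contaminated distribution has small metric entropy. Our width bound has the same origin. Our compatibility index is the mixture proportion bound of Blanchard et al. (2010). The near orthogonality of clean points to independent outliers is exploited for robust mean testing by Canonne et al. (2023).

High-dimensional robust distances are studied by Ro et al. (2015). Conformal methods (Bates et al., 2023; Marandon et al., 2024) control the FDR in any dimension, but require a clean null sample. We know of no earlier mimicking boundary for $d>1$.

### 1.5 Notation and organization

We write $L=\log n$, and $|\cdot|$ for the Euclidean norm or the cardinality. The law $\mathcal N(\vartheta,I_d)$ is $\gamma_\vartheta$, with density $\phi_\vartheta$. The standard normal tail is $\overline\Phi=1-\Phi$. For $Z\sim\gamma_0$, set
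$$\overline F(r)=\mathbb P(|Z|\ge r),\qquad r_t=\overline F^{-1}(t),\qquad \lambda=-(\log\overline F)'.$$
Limits are taken as $n\to\infty$, and the integers $d$ and $k$ may depend on $n$.

Section 2 states the main results. Section 3 gives the underlying bounds and the procedure, and Section 4 is a discussion. The proofs are in the appendices.

## 2. Setting and main results

### 2.1 Framework

We observe independent vectors $Y_1,\dots,Y_n\in\mathbb R^d$ with joint law $P$. More than half of them have law $\gamma_\theta$, for some $\theta=\theta(P)$. Their indices form $\mathcal H_0$. The remaining indices form $\mathcal H_1$, of size $n_1(P)$, and the corresponding laws are arbitrary.

The oracle $\mathrm{BH}^*_\alpha$ is the BH procedure at level $\alpha$ applied to $p_i^*=\overline F(|Y_i-\theta|)$. For $d=1$ this is the known-variance model of RV.

### 2.2 Criteria

A procedure is a data-dependent set $R\subset\{1,\dots,n\}$. It may be randomized, although this is never necessary (Remark B.2). With suprema over all $P$ such that $n_1(P)\le k$, define
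$$\mathbf I(R,k)=\sup_P\mathbb E\,\frac{|R\cap\mathcal H_0|}{|R|\vee1},\qquad
\mathbf{II}(R,k,\alpha)=\sup_P\mathbb P\big(|R\cap\mathcal H_1|<|\mathrm{BH}^*_\alpha\cap\mathcal H_1|\big),$$
$$\mathbf{II}^+(R,k,\alpha)=\sup_P\mathbb P\big(\mathrm{BH}^*_\alpha\cap\mathcal H_1\not\subset R\big)\ \ge\ \mathbf{II}(R,k,\alpha).$$
As in RV, a family $(R_\alpha)$ is *AMO* if, for some $\eta_n\to0$ and uniformly in $\alpha\in(1/n,1/2)$,
$$\mathbf I(R_\alpha,k)\le\alpha+o(1),\qquad \mathbf{II}(R_\alpha,k,\alpha(1-\eta_n))\to0 .$$
We call it *strongly AMO* if this holds with $\mathbf{II}^+$ in place of $\mathbf{II}$. The positive results of RV are proved in this stronger form.

### 2.3 Presentation of the results

**Theorem 2.1 (sparsity boundary).** *Let $1\le d\le n$ and $1\le k<n/2$. The following are equivalent:*

1. *an AMO procedure exists;*
2. *a strongly AMO procedure exists;*
3. $k\ll n\min\{1,\sqrt{d/\log n}\}$.

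**Theorem 2.2 (dense regime).** *Let $\log n\ll d\le n$, and fix $\alpha,\varepsilon_0\in(0,1/2)$.*

*(i) There are a procedure $R$ and a sequence $\eta_n\to0$ such that $\mathbf I(R,\varepsilon_0n)\le\alpha+o(1)$ and, uniformly over all $P$ with $\varepsilon:=n_1(P)/n\le\varepsilon_0$,*
$$\mathbb P\Big(\mathrm{BH}^*_{\alpha(1-\varepsilon)^{\sqrt2}(1-\eta_n)}\subset R\Big)\to1 .$$
*The procedure does not use $\varepsilon$. It runs in polynomial time if $d\ge(\log n)^{20}$.*

*(ii) Let $k/n\to\varepsilon\in(0,1/2)$. Suppose that $R$ has FDR at most $\alpha+o(1)$ when all hypotheses are null, and that $\mathbf{II}(R,k,\alpha')\to0$ for a fixed $\alpha'$. Then*
$$\alpha'\le(1-\varepsilon)^{\sqrt2}\log\frac1{1-\alpha}.$$

The two bounds differ by a factor $1+O(\alpha)$ that does not depend on $\varepsilon$. At $\alpha=0.05$ the gap is below $3\%$.

Call a procedure *spherical* if $R=\{i:|Y_i-\widehat\theta|\ge\widehat s\}$ for some statistics $\widehat\theta\in\mathbb R^d$ and $\widehat s\in[0,\infty]$. Plug-in BH is spherical, whatever estimators of location and scalar scale it uses.

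**Theorem 2.3 (plug-in procedures).** *Let $k<n/2$ and $(k/n)^2\log(n/d)\to\infty$. If $R$ is spherical and $\mathbf{II}^+(R,k,\alpha')\to0$ for some fixed $\alpha'\in(0,1)$, then $\liminf\mathbf I(R,k)\ge1/2$.*

For example, take $d=\lceil\log n\rceil$ and $k\asymp n/(\log n)^{1/4}$. A strongly AMO procedure exists, but no spherical procedure is strongly AMO.

## 3. Lower and upper bounds

### 3.1 Lower bound

**Theorem 3.1.** *Let $d$ be arbitrary and $k<n/2$. Suppose $\mathbf{II}(R,k,\alpha')\to0$ for a fixed $\alpha'\in(0,1)$.*

*(a) If $k/n\to\varepsilon>0$, the FDR of $R$ under $\gamma_0^{\otimes n}$ is at least*
$$1-\exp\{-\alpha'(1-\varepsilon)^{-1/\sqrt2}\}-o(1).$$
*If moreover $d\gg L$, the exponent $-1/\sqrt2$ can be replaced by $-\sqrt2$.*

*(b) If $k/n\to0$ and $(k/n)\sqrt{L/d}\ge4a$ for a fixed $a>0$, then*
$$\liminf\mathbf I(R,k)\ge e^{-\sqrt2a}\big(1-\exp\{-\alpha'e^{(1+\sqrt2)a}\}\big).$$

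Part (a) gives Theorem 2.2(ii).

If condition 3 of Theorem 2.1 fails, then (a) or (b) applies along a subsequence. An AMO procedure $R_\alpha$ meets the hypothesis for every $\alpha'<\alpha$. As $\alpha'\uparrow\alpha$, each bound takes the form $K\alpha+O(\alpha^2)$ with $K>1$. This contradicts FDR control for small $\alpha$, so 1 implies 3.

### 3.2 The procedure

Fix $\varepsilon_0<1/2$ and $k\le\varepsilon_0n$. Draw at random four disjoint blocks of indices $J_1,\dots,J_4$, each of size $N=\lfloor n/L^2\rfloor$.

From $(J_1,J_2)$ we build a function $\widehat r(y)$ that replaces the unknown distance $|y-\theta|$. We set $\widehat p_i=\overline F(\widehat r(Y_i))$ for $i\notin J_1\cup J_2$. For $i\in J_1\cup J_2$ we do the same with the function built from $(J_3,J_4)$. The procedure $\widehat R_\alpha$ is BH at level $\alpha$ applied to $(\widehat p_i)$.

There are two constructions of $\widehat r$. Each defines a number $x$, which measures how far into the tail it looks.

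**Cone rule, for $d<L^{20}$.** Define $\tau\in(0,1)$ by $(1-\tau^2)^{d/2}=L^{50}/n$. For a unit vector $u$, put
$$A_u=\{z:\langle z,u\rangle>\tau|z|\},\qquad x=\mathbb E[\langle Z,u\rangle\mid Z\in A_u].$$
Let $\mathcal A$ consist of all translates of these cones and all open half-spaces. Let $P_N$ be the empirical measure of block $J_1$, and let $w=L^{25}/n$. The largest null proportion compatible with a center $\vartheta$ is measured by
$$\widehat\pi(\vartheta)=1\wedge\inf_{A\in\mathcal A}\frac{P_N(A)+w}{\gamma_\vartheta(A)} .$$
With $\widehat\Theta=\{\vartheta:\widehat\pi(\vartheta)\ge1-k/n-2/L\}$, set
$$\widehat r(y)=\sup_{\vartheta\in\widehat\Theta}\Big\{|y-\vartheta|+\frac{\log\widehat\pi(\vartheta)}x\Big\}.\tag{1}$$

**Quantile rule, for $L^{20}\le d\le n$.** Compute a rough robust mean $\widetilde\theta$ on $J_1$, using the filter of Lemma D.2(c) with $s=2L$ and $\varepsilon_1=(\varepsilon_0+1/2)/2$. For $j\in J_2$ with $Y_j\ne\widetilde\theta$, let $U_j=(Y_j-\widetilde\theta)/|Y_j-\widetilde\theta|$. Retain $j$ if
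$$|\langle U_j,U_l\rangle|\le\rho:=3L^2/\sqrt d\quad\text{for all } l\neq j .$$
Let $M=\lceil L^8\rceil$, and define $x$ by $N\overline\Phi(x)=(1-1/L)M$. Let $Q(u)$ be the $M$-th largest value of $\sqrt d\,\langle u,U_j\rangle$ over the retained $j$. Set
$$\widehat r(y)=|y-\widetilde\theta|+Q\Big(\frac{\widetilde\theta-y}{|\widetilde\theta-y|}\Big)-x.\tag{2}$$
In words, the plug-in distance is corrected by how far the data extend on the side opposite to $y$.

When (1) or (2) is undefined, we put $\widehat r(y)=0$.

### 3.3 Upper bound

**Theorem 3.2.** *There are constants $C$ and $n_0$, depending only on $\varepsilon_0$, with the following property. Let $n\ge n_0$, $1\le d\le n$, $\alpha\in(1/n,1/2)$ and $k\le\varepsilon_0n$. Assume $b:=(k/n)\sqrt{L/d}\le1$. Then*
$$\mathbf I(\widehat R_\alpha,k)\le\alpha+C(b+L^{-1/2}).$$
*Moreover, for every $P$ with $n_1(P)=\varepsilon n\le k$,*
$$\mathbb P\big(\mathrm{BH}^*_{\alpha'}\subset\widehat R_\alpha\big)\ge1-C/n,\qquad \alpha'=\alpha(1-\varepsilon)^\zeta(1-CL^{-1/2}).$$
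*The exponent $\zeta$ does not depend on $P$ and is at most $C(1+\sqrt{L/d})$. If $\alpha$ is fixed and $d\gg L$, then $\limsup\zeta\le\sqrt2$.*

Under condition 3 of Theorem 2.1, both $b$ and $\zeta k/n$ tend to zero. So 3 implies 2, which implies 1. If $d\gg L$, then $b\to0$ even for $k=\lfloor\varepsilon_0n\rfloor$, which gives Theorem 2.2(i).

The exponent $\sqrt2$ is a ratio of two slopes. The data rule out a shift of the center through a linear tail, whose logarithmic slope at probability $1/n$ is $\sqrt{2L}$. The oracle uses a radial tail, whose slope there is $2\sqrt L$.

## 4. Discussion

In high dimension the null can be used almost as if it were known, although no estimate of it is accurate enough to be plugged in.

The results have some limits. The covariance is known. An unknown scale moves all distances in the same direction, so our averaging argument does not apply to it. The upper bound requires $d\le n$. The logarithmic powers were chosen to keep the proofs short, and practical use would require finite-sample calibration. Theorem 2.3 concerns which discoveries are made, and says nothing about spherical procedures that only match their number. Finally, the exact optimal level at fixed $\alpha$, between the two bounds of Theorem 2.2, remains open.

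## Appendix A. Proof of Theorem 3.1

In both cases $k\to\infty$. Put $\pi=(k-k^{2/3})/n$, so that $\mathbb P(\mathrm{Bin}(n,\pi)\ge k)\to0$ by Chebyshev's inequality. Put also $r=r_{\alpha'/n}$ and $x_0=\sqrt{2L}+1$.

### Step 1: forcing a rejection

**Lemma A.1.** *Let $\delta\in(0,1]$, and let $h$ be a density such that*
$$h(z)\ge(1-\pi)\,\phi_0(z)\,e^{\delta(|z|\wedge x_0)}\quad\text{for all }z.\tag{3}$$
*Let $E=\{z:|z|\ge r-\delta\}$, and suppose $\liminf n\,h(E)\ge\beta$ for some $\beta\in(0,\infty)$. Then, for i.i.d. observations of density $h$, $\liminf\mathbb P(R\ne\emptyset)\ge1-e^{-\beta}$.*

*Proof.* Fix $y\in E$ and let $\vartheta=-\delta y/|y|$, so that $|y-\vartheta|\ge r$. We have $\phi_\vartheta(z)\le\phi_0(z)e^{\langle\vartheta,z\rangle}$. By (3), $(1-\pi)\phi_\vartheta\le h$ outside $\{z:\langle\vartheta,z\rangle>\delta x_0\}$. Hence
$$\int\big((1-\pi)\phi_\vartheta-h\big)_+\le\overline\Phi(x_0-\delta)\le\overline\Phi(\sqrt{2L})=o(1/n).$$
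Let $f$ be the density proportional to $(h-(1-\pi)\phi_\vartheta)_+$. The integral above is the total variation distance between $h$ and $(1-\pi)\phi_\vartheta+\pi f$.

Set $Y_i=y$, and draw the other observations from the latter mixture. Condition on their mixture labels. With probability $1-o(1)$, the resulting law has center $\vartheta$ and at most $k$ alternatives. The index $i$ is an alternative with $p_i^*\le\alpha'/n$, so the oracle rejects it. The conditional probability that $R=\emptyset$ is then at most $\mathbf{II}(R,k,\alpha')$.

It follows that, under $h^{\otimes n}$, $\mathbb P(R=\emptyset\mid Y_i=y)=o(1)$ uniformly in $i$ and $y\in E$. Shrink $E$ so that $nh(E)\to\beta$. Then
$$\mathbb P(R\neq\emptyset)\ge\mathbb P(\exists i:Y_i\in E)-\sum_i\mathbb P(Y_i\in E,\ R=\emptyset)=1-e^{-\beta}-o(1).\qquad\square$$

### Step 2: proof of (a)

Take $h=\phi_0$ and $\delta=x_0^{-1}\log\frac1{1-\pi}$, which satisfy (3). By Lemma D.1(a),
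$$nh(E)=n\overline F(r-\delta)\ge\alpha'e^{\delta\lambda(r-\delta)}.$$
By Lemma D.1(c), $\lambda(r-\delta)/x_0\ge1/\sqrt2-o(1)$, and this ratio tends to $\sqrt2$ if $d\gg L$. When all hypotheses are null, the FDR equals $\mathbb P(R\neq\emptyset)$. Lemma A.1 gives the claim.

### Step 3: proof of (b)

Take $\delta=a/\sqrt L$ and $h(z)=H^{-1}\phi_0(z)e^{\delta(|z|\wedge x_0)}$, where $H\ge1$ is the normalizing constant. By Gaussian concentration, for large $n$,
$$\log H\le\delta\sqrt d+\delta^2/2\le2a\sqrt{d/L}\le k/(2n)\le\pi .$$
Thus $H^{-1}\ge1-\pi$, so (3) holds and $H\to1$.

We have $r\ge\overline\Phi^{-1}(\alpha'/n)\sim\sqrt{2L}$. So $h\ge(e^{\sqrt2a}-o(1))\phi_0$ on $E$. As in Step 2, $n\gamma_0(E)\ge\alpha'e^a-o(1)$. Lemma A.1 therefore applies with $\beta=\alpha'e^{(1+\sqrt2)a}$.

View $h$ as a mixture in which the null $\phi_0$ has weight $H^{-1}$. Given the data, each observation has the null label with probability at least $e^{-\delta x_0}$, which tends to $e^{-\sqrt2a}$. The FDR averaged over the labels is thus at least $e^{-\delta x_0}\,\mathbb P(R\ne\emptyset)$. It is at most $\mathbf I(R,k)+o(1)$, since $1-H^{-1}\le\pi$. $\square$

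## Appendix B. Proof of Theorem 3.2

Here $c$ and $C$ denote positive constants that depend only on $\varepsilon_0$, and $n$ is large. We repeatedly use
$$|a+v|\le|a|+\Big\langle\frac a{|a|},v\Big\rangle+\frac{|v|^2}{2|a|},\qquad a\neq0.\tag{4}$$
For both rules,
$$x\ge c\sqrt{d\wedge L},\qquad\text{and}\qquad x\ge(1-o(1))\sqrt{2L}\ \text{ if }d\gg L.\tag{5}$$
Indeed, $x\sim\sqrt{2L}$ for the quantile rule. For the cone rule, $x\ge\tau\,\mathbb E|Z|$ with $\tau^2=1-\exp\{-2(L-50\log L)/d\}$.

Let $m=\lceil(1-\varepsilon-1/L)N\rceil$. By Hoeffding's inequality for sampling without replacement, every block contains at least $m$ nulls with probability at least $1-1/n$. We condition on such a choice of blocks.

**Proposition B.1.** *Let $\delta=x^{-1}\log\frac1{1-\varepsilon}+C/L$ and $\kappa=1+C(b+L^{-1/2})$. There is an event $\Omega$, determined by the data in $J_1\cup J_2$, such that $\mathbb P(\Omega)\ge1-C/n$ and the following hold.*

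*(P1) For every fixed $y$ with $|y-\theta|\ge r_{1/2}$, we have $\mathbb P(\Omega,\ \widehat r(y)<|y-\theta|-\delta)\le n^{-2}$.*

*(P2) On $\Omega$, conditionally on these data, an independent $Y\sim\gamma_\theta$ satisfies $\mathbb P(\widehat r(Y)\ge r_t)\le\kappa t$ for all $t\in[n^{-2},1/2]$.*

### B.1 From the proposition to the theorem

**FDR.** We work on $\Omega$ and on its analogue for $(J_3,J_4)$. Their complements contribute at most $C/n$.

Let $i$ be a null index outside the four blocks. Let $K_i$ be the number of rejections when $\widehat p_i$ is replaced by $0$. The usual leave-one-out identity for BH reads
$$\frac{\mathbf 1\{i\in\widehat R_\alpha\}}{|\widehat R_\alpha|\vee1}=\frac{\mathbf 1\{\widehat p_i\le\alpha K_i/n\}}{K_i}.$$
Since $K_i$ does not depend on $Y_i$, (P2) bounds the expectation on $\Omega$ by $\kappa\alpha/n$.

For a null index inside the blocks, the left side is at most $\mathbf 1\{\widehat p_i\le\alpha\}/(1\vee\lceil n\widehat p_i/\alpha\rceil)$. The observation $Y_i$ is independent of the pair of blocks used for it. By (P2) and summation by parts, as in Benjamini and Yekutieli (2001), the expectation is at most $\kappa\alpha(1+L)/n$.

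Summing over the null indices,
$$\mathrm{FDR}\le\kappa\alpha\big(1+4N(1+L)/n\big)+C/n\le\alpha+C(b+L^{-1/2}).$$

**Power.** By (P1) and independence, with probability at least $1-C/n$, every $i$ with $p_i^*\le1/2$ satisfies $\widehat r(Y_i)\ge|Y_i-\theta|-\delta$.

By (5), $\delta$ is at most a constant $C_0$. Let $\Lambda=\lambda(r_{\alpha/n}+C_0)$. For $t\in[\alpha/n,\alpha]$, Lemma D.1(a) gives $te^{-\Lambda\delta}\le\overline F(r_t+\delta)$. Hence $p_i^*\le te^{-\Lambda\delta}$ implies $\widehat p_i\le t$.

If the oracle at level $\alpha e^{-\Lambda\delta}$ rejects $j$ hypotheses, they all have $\widehat p_i\le\alpha j/n$. So they all belong to $\widehat R_\alpha$. Take $\zeta=\Lambda/x$. By Lemma D.1(c), $\Lambda\le C\sqrt L$, and $\Lambda\sim2\sqrt L$ when $\alpha$ is fixed and $d\gg L$. Together with (5), this proves the theorem. $\square$

### B.2 Proof of Proposition B.1 for the cone rule

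The rule is translation equivariant, so we take $\theta=0$.

#### Step 1: the true center is plausible

Membership of a point in $a+A_u$ is decided by the signs of two polynomials of degree at most $4$ in $(a,u)\in\mathbb R^{2d}$. By the bound of Warren (1968) on sign patterns, the shatter coefficient of $\mathcal A$ on $2m$ points is at most $e^{CdL}$.

Apply Lemma D.2(a) to $m$ nulls of $J_1$, with $\eta^2=C'dL/m$ for a large constant $C'$. Use $\eta\sqrt p\le p/L+L\eta^2$, and note that $C'dL^2/N\le w$. We obtain an event $\Omega$, of probability at least $1-1/n$, on which
$$P_N(A)+w\ge\frac mN\Big(1-\frac1L\Big)\gamma_0(A)\quad\text{for all }A\in\mathcal A .$$
Thus $\widehat\pi(0)\ge1-\varepsilon-2/L$, and $0\in\widehat\Theta$. Choosing $\vartheta=0$ in (1) proves (P1).

From now on we work on $\Omega$. For $v\in\widehat\Theta\setminus\{0\}$, the two open half-spaces bounded by the bisector of $0$ and $v$ are disjoint. Therefore
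$$2(1-k/n-2/L)\,\Phi(|v|/2)\le1+2w .$$
Since $k/n\le\varepsilon_0<1/2$, this gives $|v|\le D:=C(k/n+1/L)$. Note that
$$D\sqrt{L/d}\le C(b+L^{-1/2})\le C.\tag{6}$$

#### Step 2: the mass of a cone under a shifted null

Let $\sigma=\gamma_0(A_u)$. The area of a spherical cap is at least that of its base, so $\sigma\ge(1-\tau^2)^{(d-1)/2}/(2d)$. Hence $w/\sigma\le2L^{-5}$.

We claim that, for $|v|\le D$ and $s=\langle u,v\rangle$,
$$\log\frac{\gamma_v(A_u)}\sigma\ \ge\ \begin{cases}xs-D^2/2&\text{for every }d,\\ xs-s^2/2-CD^2L/d&\text{if }d\ge L.\end{cases}\tag{7}$$
The first line is Jensen's inequality for $\mathbb E[e^{\langle v,Z\rangle-|v|^2/2}\mid Z\in A_u]$, because $\mathbb E[Z\mid Z\in A_u]=xu$.

For the second line, let $\nu=d-1$, $a=|v|^2-s^2$ and $W=|Z|^2-\langle Z,u\rangle^2$. The event $Z\in A_u$ depends only on $(\langle Z,u\rangle,W)$. The likelihood ratio of this pair under $\gamma_v$ is $e^{s\langle Z,u\rangle-s^2/2}\psi(W)$. The Poisson representation of the noncentral chi-square law gives
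$$\psi(W)=\mathbb E_J\frac{W^J}{\nu(\nu+2)\cdots(\nu+2J-2)},\qquad J\sim\mathrm{Poisson}(a/2).$$
By Jensen's inequality,
$$\log\psi(W)\ge\mathbb E_J\Big[J\log\frac W\nu-\frac{J(J-1)}\nu\Big]=\frac a2\log\frac W\nu-\frac{a^2}{4\nu}.$$

Write $W=|Z|^2e^{-S}$, where $S$ depends only on the direction of $Z$. Given $Z\in A_u$, the norm $|Z|$ keeps its law, and
$$\mathbb E\log|Z|^2\ge-\log\mathbb E|Z|^{-2}=\log(d-2).$$
The conditional density of $S$ is proportional to $e^{-\nu t/2}(1-e^{-t})^{-1/2}$ on $t>-\log(1-\tau^2)$. The last factor is decreasing, so
$$\mathbb E[S\mid Z\in A_u]\le-\log(1-\tau^2)+2/\nu\le CL/d .$$
Hence $\mathbb E[\log\psi(W)\mid Z\in A_u]\ge-CD^2L/d$. Jensen's inequality, applied to the likelihood ratio of the pair, gives the second line of (7).

#### Step 3: the penalized mean width is negligible

For $v\in\widehat\Theta$, let $q(v)=-x^{-1}\log\widehat\pi(v)\in[0,1/x]$. On the unit sphere, define
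$$g(u)=\sup_{v\in\widehat\Theta}\{\langle u,v\rangle-q(v)\},\qquad T(u)=\log\frac{P_N(A_u)+w}\sigma .$$
The function $g$ is $D$-Lipschitz and at most $D$. Let $\bar g$ be its average over the sphere.

For uniform $u$, any fixed point belongs to $A_u$ with probability at most $\sigma$. This applies to the outliers, wherever they are. By Jensen's inequality, the average of $T$ is at most $\log(1+w/\sigma)\le2L^{-5}$. Also, by the definition of $\widehat\pi$,
$$\log\frac{\gamma_v(A_u)}\sigma-xq(v)\le T(u).\tag{8}$$

If $d<L$, then (7) and (8) give $x\bar g\le2L^{-5}+D^2/2$.

If $d\ge L$, use the second line of (7), with $s^2/2\le(s-q(v))^2+x^{-2}$. Letting $s-q(v)$ approach $g(u)$, we get
$$xg(u)\le T(u)+g(u)^2+x^{-2}+CD^2L/d .$$
By Lemma D.2(b), the average of $g^2$ is at most $\bar g^2+2D^2/d$. If $\bar g>0$, then $\bar g^2\le D\bar g\le x\bar g/2$. So, whatever the sign of $\bar g$, we have $x\bar g\le C(D^2L/d+1/L)$.

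In both cases, (5) yields
$$\sqrt L\,\bar g\le C(D^2L/d+1/L).\tag{9}$$

#### Step 4: proof of (P2)

Write $Y=-|Z|\omega$, with $\omega$ uniform on the sphere and independent of $|Z|$. If $\widehat r(Y)\ge r_t$, then $|Z|\ge r_t-D\ge\sqrt d/3$, by (6) and Lemma D.1(b). Inequality (4) then gives
$$r_t\le\widehat r(Y)\le|Z|+g(\omega)+2D^2/\sqrt d .$$
Put $\lambda_t=\lambda(r_t)\le C\sqrt L$. Apply Lemma D.1(a) conditionally on $\omega$, and then Lemma D.2(b):
$$\mathbb P(\widehat r(Y)\ge r_t)\le t\,\mathbb E\,e^{\lambda_t(g(\omega)+2D^2/\sqrt d)}\le t\exp\Big\{\lambda_t\bar g+\frac{\lambda_t^2D^2}d+\frac{2\lambda_tD^2}{\sqrt d}\Big\}.$$
By (6) and (9), the exponent is at most $C(b+L^{-1/2})$. $\square$

### B.3 Proof of Proposition B.1 for the quantile rule

Put $B=L^2$ and $v=\theta-\widetilde\theta$. Since $d\ge L^{20}$, we have $\rho=3B/\sqrt d\le3L^{-8}$ and $B^2/\sqrt d\le L^{-6}$.

#### Step 1: no null is discarded

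Take $m$ nulls of $J_1$. With probability at least $1-2e^{-m/2}$, their mean is within $1+\sqrt{d/m}$ of $\theta$, and their empirical covariance has norm at most $(2+\sqrt{d/m})^2\le4L^2$. Lemma D.2(c) then gives $|v|\le CL\le B$.

For a null $j\in J_2$, write $Y_j-\widetilde\theta=v+Z_j$. The vector $Z_j$ is independent of $v$ and of every $U_l$ with $l\ne j$. So, with probability at least $1-C/n$, all such $j$ and $l$ satisfy
$$\big||v+Z_j|-\sqrt d\big|\le2B,\qquad|\langle v+Z_j,U_l\rangle|\le2B .$$
Let $\Omega$ be the event that these bounds and $|v|\le B$ hold. On $\Omega$, every null $j\in J_2$ is retained, and $\big|\sqrt d/|v+Z_j|-1\big|\le\rho$.

#### Step 2: proof of (P1)

Let $a=\widetilde\theta-y$ and $u=a/|a|$. Define $x'$ by $m\overline\Phi(x')=(1+1/L)M$. Then $x'<x$ and $x'\sim\sqrt{2L}$. The Gaussian hazard rate at $z$ is at least $z$, so
$$x'(x-x')\le\log\frac{\overline\Phi(x')}{\overline\Phi(x)}\le\log\frac1{1-\varepsilon}+\frac CL .$$
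In particular $(x-x')^2\le C/L$. It follows that $x-x'\le x^{-1}\log\frac1{1-\varepsilon}+C/L$.

Given $\widetilde\theta$, the variables $\langle u,Z_j\rangle$ are i.i.d. standard normal. By Chernoff's bound, at least $M$ of them exceed $x'$, except with probability $e^{-L^6/4}$. When this happens on $\Omega$,
$$Q(u)\ge\langle u,v\rangle+x'-2B\rho .$$
On $\Omega$ we also have $|a|\ge r_{1/2}-B\ge\sqrt d/3$. So (4) gives
$$|y-\theta|=|a+v|\le|a|+\langle u,v\rangle+CL^{-6}.$$
Therefore $\widehat r(y)\ge|y-\theta|-(x-x')-CL^{-6}$, which proves (P1).

#### Step 3: outliers do not inflate the tail in a random direction

Fix the data of $J_1\cup J_2$ in $\Omega$, and let $Z\sim\gamma_0$. The Gram matrix of any $\ell$ retained vectors $U_j$ has its eigenvalues in $[1-\ell\rho,1+\ell\rho]$. This has two consequences.

First, at most $2L^6$ retained indices satisfy $|\langle v,U_j\rangle|>1/L$. Otherwise, $\lfloor2L^6\rfloor+1$ of them would give $2L^4<\sum_j\langle v,U_j\rangle^2\le2|v|^2\le2L^4$.

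Second, take $\ell=\lceil20L^2\rceil$. Let $S$ be the number of retained $j$ with $\langle Z,U_j\rangle\ge x\sqrt{1+\ell\rho}$. The joint density of any $\ell$ of the variables $\langle Z,U_j\rangle$ is at most $\big(\frac{1+\ell\rho}{1-\ell\rho}\big)^{\ell/2}$ times the density of $\mathcal N(0,(1+\ell\rho)I_\ell)$. Hence
$$\mathbb E[S(S-1)\cdots(S-\ell+1)]\le\big((1+2\ell\rho)N\overline\Phi(x)\big)^\ell .$$
Let $M'=(1-\frac1{2L})M$. Both $\ell\rho$ and $\ell/M$ are $O(L^{-6})$, so Markov's inequality gives
$$\mathbb P(S\ge M')\le\Big(\frac{(1+2\ell\rho)(1-1/L)M}{M'-\ell}\Big)^\ell\le\Big(1-\frac1{4L}\Big)^\ell\le n^{-5}.$$

#### Step 4: proof of (P2)

Write $Y=\theta-Z$, so that $a=\widetilde\theta-Y=Z-v$. With probability at least $1-n^{-4}$, we have
$$S<M',\qquad\big||Z|-\sqrt d\big|\le B,\qquad|\langle Z,v\rangle|\le B^2 .$$
Since $M'+2L^6\le M$, fewer than $M$ retained indices then satisfy $\langle a,U_j\rangle>x\sqrt{1+\ell\rho}+1/L$. Also $\sqrt d/|a|\le1+\rho$. Thus $Q(a/|a|)\le x+2/L$.

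By (4), $|a|\le|Z|+CL^{-6}$. So $\widehat r(Y)\le|Z|+3/L$. By Lemma D.1, for $t\in[n^{-2},1/2]$,
$$\mathbb P(\widehat r(Y)\ge r_t)\le te^{3\lambda(r_t)/L}+n^{-4}\le t(1+CL^{-1/2}).\qquad\square$$

**Remark B.2 (removing the randomization).** Write the first coordinate of $Y_i$ as $n^{-2}(G_i+F_i)$, with $G_i\in\mathbb Z$ and $F_i\in[0,1)$. Let $U$ be the fractional part of $\sum_iF_i$. Some observation is null. So, up to $O(n^{-2})$ in total variation, $U$ is uniform and independent of the $G_i$ and of the other coordinates.

Split the digits of $U$ into $n+1$ uniform variables. Use one as the random seed, and substitute the others for the $F_i$. Up to $O(1/n)$ in total variation, the new sample follows our model, its seed is independent of it, and the indices of $\mathcal H_0$ are still null. Each observation has moved by at most $n^{-2}$. By Lemma D.1, this costs a factor $1-O(n^{-2}\sqrt L)$ in the level of the oracle. Theorem 3.2 therefore also holds for this deterministic procedure.

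## Appendix C. Proof of Theorem 2.3

### Step 1: two descriptions of the same data

The assumption implies $k\to\infty$ and $d=o(k)$. Let $\pi=k/(4n)$, and define $\mu$ by $2(1-\pi)\Phi(\mu)=1$. Then $\pi\le\mu\le1$. Let $e_1$ be the first basis vector. As in RV,
$$h=(1-\pi)\max(\phi_{\mu e_1},\phi_{-\mu e_1})$$
is a density. It can be written as a mixture with null weight $1-\pi$ and with either center $\pm\mu e_1$.

Let $t=\alpha'd/n$ and $s=r_t-\mu$. Place $d$ observations at $se_1$ and $d$ observations at $-se_1$. Draw the others, called the background, i.i.d. from $h$. Under either description, there are at most $k$ alternatives with probability $1-o(1)$.

If the center is $-\mu e_1$, the $d$ points at $se_1$ have $p$-value $\alpha'd/n$, so the oracle rejects them. The same holds with the signs exchanged. Since $\mathbf{II}^+(R,k,\alpha')\to0$, the set $R$ contains all $2d$ planted points with probability $1-o(1)$.

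### Step 2: many background points are rejected

One of the planted points has a nonnegative inner product with $\widehat\theta$. If it is rejected, then $\widehat s^{\,2}\le s^2+|\widehat\theta|^2$. In that case $R$ contains every $i$ with $|Y_i|\ge s$ and $\langle Y_i,\widehat\theta\rangle\le0$.

Let $K$ be the number of background points in $E=\{z:|z|\ge s\}$. By Anderson's inequality and Lemma D.1,
$$h(E)\ge\tfrac12\overline F(r_t-\mu)\ge\tfrac t2\exp\big\{\mu\big(\sqrt{\log(1/t)}-2\big)\big\}.$$
The exponent tends to infinity, so $K/d\to\infty$ in probability.

Given $K$, these points are i.i.d. with a density invariant under $z\mapsto-z$. Half-spaces through the origin have VC dimension $d$, so the expected uniform deviation over them is $O(\sqrt{d/K})$. With probability $1-o(1)$, each of them thus contains at least $K/3$ of the points. Hence the proportion of background points in $R$ tends to $1$ in probability.

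### Step 3: conclusion

Given the data, a background point $Y_i$ has the null label with probability $(1-\pi)\phi_{\pm\mu e_1}(Y_i)/h(Y_i)$, depending on the description. One of these two numbers equals $1$. So the two FDRs, averaged over the labels, sum to at least $1-o(1)$. Each is at most $\mathbf I(R,k)+o(1)$. $\square$

## Appendix D. Auxiliary results

**Lemma D.1.** *The following hold uniformly in $d$.*

*(a) $\lambda$ is nondecreasing, and $\overline F(r-a)\le\overline F(r)e^{\lambda(r)a}$ for all $r>0$ and $a\in\mathbb R$.*

*(b) $r_{1/2}\ge\sqrt d/2$.*

*(c) For $t\le1/2$ and $a\ge0$, $\lambda(r_t+a)\le2\sqrt{2\log(1/t)}+2a+2$. For $t<e^{-4}$, $\lambda(r_t-1)\ge\sqrt{\log(1/t)}-2$. If $d\gg L$, $\alpha$ is fixed and $a_n$ is bounded, then $\lambda(r_{\alpha/n}+a_n)\sim2\sqrt L$.*

*Proof.* The density of $|Z|$ is proportional to $e^{-V}$, where $V(r)=r^2/2-(d-1)\log r$ is convex. So $\log\overline F$ is concave, which is (a). The median of $\chi^2_d$ is at least $d-2/3$ (Chen and Rubin, 1986), which gives (b).

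For (c), let $\bar r=\sqrt{d-1}$ and $r=\bar r+z$ with $z>0$. On this range, $V'(r)=z(1+\bar r/r)\in[z,2z]$ and $0\le V''\le2$. Since
$$1/\lambda(r)=\int_0^\infty e^{V(r)-V(r+s)}\,ds,$$
we get $V'(r)\le\lambda(r)\le V'(r)+2$. Integrating, and using $\overline F(\bar r)\ge1/2$,
$$z^2/2\le\log(1/\overline F(r))\le(z+1)^2 .$$
This proves the two inequalities.

If $d\gg L$ and $z=O(\sqrt L)$, then $V'(r)=(2-o(1))z$ uniformly. Integrating again shows that $r_{\alpha/n}-\bar r\sim\sqrt L$, and the last claim follows. $\square$

**Lemma D.2 (known results).**

*(a) (Anthony and Shawe-Taylor, 1993.) Let $P_m$ be the empirical measure of $m$ i.i.d. draws from $\gamma$, and let $\mathcal A$ have shatter coefficients $S_{\mathcal A}$. With probability at least $1-4S_{\mathcal A}(2m)e^{-m\eta^2/4}$, all $A\in\mathcal A$ satisfy $P_m(A)\ge\gamma(A)-\eta\sqrt{\gamma(A)}$.*

*(b) (Concentration on the sphere; see Ledoux, 2001.) Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$, and let $g$ be $D$-Lipschitz. Then $\mathbb E\,e^{s(g(\omega)-\mathbb Eg(\omega))}\le e^{s^2D^2/d}$ for all real $s$. In particular, $\operatorname{Var}g(\omega)\le2D^2/d$. For $d=1$ this follows from Hoeffding's lemma.*

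*(c) (Zhu et al., 2022.) Let $\varepsilon_1<1/2$. Suppose that, among $N$ points of $\mathbb R^d$, some subset of at least $(1-\varepsilon_1)N$ points has empirical covariance of operator norm at most $s^2$. Given $\varepsilon_1$ and $s$, a polynomial-time filtering algorithm returns a point within $C(\varepsilon_1)s$ of the mean of that subset.*
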